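# THE CRITICAL CONFIDENCE INFLATION OF BATCH GP-UCB UNDER CALIBRATION IS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GP-BUCB selects B experiments in parallel by hallucinating their outcomes. It compensates by widening the sequential confidence intervals by a factor c = e^C, where C bounds the hallucinated information. This paper determines how far c can be lowered when the sequential intervals, with a constant parameter α, are known to be valid.

Consider finite decision sets, a known prior mean, prior and noise variances at most one, sub-Gaussian noise, α at least its usual union-bound value, and 1 ≤ c ≤ 3. Up to a factor O(√log B), the worst-case ratio of the regret to √α(B + √(Tγ_T)) is

$$\Phi(c,B)=\sqrt{(2-c)_+B}+\min\{B^{1/3},\,1/(c-2)_+\}.$$

Here T is the horizon and γ_T is the maximum information gain. For fixed c, Φ has order B^{1/2} below two and B^{1/3} at two, and is bounded above two. The hard examples have low noise and valid intervals under every sampling rule, but they are not draws from the prior. If only the number of pending results is limited, and they may return out of order, then e^C cannot be lowered in the worst case.

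## REFERENCES CITED

1. A. Krause, T. Desautels, J. W. Burdick. U.S. Patent 9,342,786 B2, 2016.
2. T. Desautels, A. Krause, J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.
3. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
4. S. R. Chowdhury, A. Gopalan. On batch Bayesian optimization. arXiv:1911.01032.
5. D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. arXiv:2002.09954.
6. S. Vakili, H. Moss, A. Artemev, V. Dutordoir, V. Picheny. Scalable Thompson sampling using sparse Gaussian process models. NeurIPS, 2021.
7. S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
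8. S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
9. S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. arXiv:2302.00392.
10. O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
11. E. Contal, D. Buffoni, A. Robicquet, N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. arXiv:1304.5350.
12. S. Curi, F. Berkenkamp, A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS, 2020.
13. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.
14. D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.

## TECHNICAL FIELD

This paper concerns the optimization of an unknown function by parallel experiments, and in particular the limits of selection rules that use hallucinated observations.

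## BACKGROUND

An experimenter who runs many trials at once must choose most of them without seeing the latest results. The GP-BUCB rule of Krause, Desautels and Burdick [1, 2] updates the posterior variance as though the pending results had arrived, and leaves the posterior mean unchanged. This spreads the batch out, but it makes the confidence intervals too narrow.

Their remedy is a reduction to the sequential analysis of [3]. If the sequential intervals are valid, then the hallucinated intervals are valid after widening by e^C. The regret bound is multiplied by the same factor. Since C grows with the batch size, they control it by an initial phase of uncertainty sampling or by ending batches early.

Later analyses of this rule also widen the intervals by a bound on the ratio of real to hallucinated standard deviation [4, 5]. Bounds with a multiplicative batch penalty are known for related randomized rules [6, 7]. Takeno and Iwazaki [8] obtain an additive penalty for batch Thompson sampling without initialization, of order B times an information gain. Elimination algorithms achieve additive delay penalties without the information or dimension factor [9, 10]. These results do not determine how much widening hallucination requires.

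The reduction in [1] rests on the validity of the sequential intervals. This property is often assumed directly, under the name *calibration* [12]. The question addressed here is what the best such reduction is, and what happens when the intervals are widened by less than it needs.

## SUMMARY

Theorem 1 constructs calibrated problems on which GP-BUCB wastes one batch after another. For fixed c < 2, its regret exceeds the sequential bound plus one batch by a factor of order √(B/log B). At c = 2 the factor is still at least of order B^{1/3}/√(log B).

Theorem 2 gives the matching upper bound for feedback received in order, under the conditions in the abstract. For c > 2, the regret is at most a multiple of the sequential bound plus one batch. That multiple depends only on c, and no initialization is needed.

Theorem 3 concerns the statement in [1] that the method also applies when at most B−1 observations are pending. If these may return out of order, the worst-case threshold is exactly e^C. Moreover, on a correctly specified Gaussian prior with three points, every deterministic nondecreasing exploration schedule has regret Ω(√(BT)) with constant probability.

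All lower bounds concern GP-BUCB without initialization. They are not bounds for arbitrary algorithms.

## BRIEF DESCRIPTION OF THE TABLES

Table 1 shows the three regimes of Φ. Table 2 lists the scores during one batch of the construction.

## DETAILED DESCRIPTION

**The model.** A function f on a decision set D is observed through $y_t=f(x_t)+\varepsilon_t$. The algorithm uses a known prior mean μ₀, a kernel $k=k_0$ with k(x,x) ≤ 1, and a noise variance λ ∈ (0,1]. Write $\sigma_t^2(x)=k_t(x,x)$ and $v_t=\sigma_{t-1}^2(x_t)$. The posterior is given by

$$g_t(x)=\frac{k_{t-1}(x,x_t)}{\sqrt{v_t+\lambda}},\qquad \mu_t=\mu_{t-1}+g_t\,\frac{y_t-\mu_{t-1}(x_t)}{\sqrt{v_t+\lambda}},\qquad k_t(x,x')=k_{t-1}(x,x')-g_t(x)g_t(x').\tag{1}$$

It does not depend on the order of the observations. All maxima are assumed to be attained. Let x\* maximize f, and put $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

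Let γ_T be the maximum of ½ log det(I + K/λ) over kernel matrices K of T points, with repetitions allowed. Put C₁ = 8/log(1+1/λ). By [3, Lemmas 5.3 and 5.4], every sequence of at most T points satisfies

$$\sum_t\log(1+v_t/\lambda)\le2\gamma_T,\qquad \sum_tv_t\le C_1\gamma_T/4\le4\gamma_T.\tag{2}$$

**The selection rule.** At round t, the first fb[t] observations have been received. The map fb is deterministic and nondecreasing, with max(0, t−B) ≤ fb[t] ≤ t−1. Batches of size B correspond to fb[t] = B⌊(t−1)/B⌋.

Write $\tilde\mu_t$ and $\tilde\sigma_t$ for the posterior mean and standard deviation given the received observations. GP-BUCB with inflation c selects a point $x_t$ maximizing the *score*

$$\tilde\mu_t(x)+c\sqrt\alpha\,\sigma_{t-1}(x).\tag{3}$$

In the notation of [1], this is β = c²α. The parameter α is constant in t and may depend on T.

**Calibration.** Let E be the event that

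$$|f(x)-\mu_t(x)|\le\sqrt\alpha\,\sigma_t(x)\qquad\text{for all }x\in D,\ 0\le t<T.$$

On E, sequential GP-UCB has regret at most √(C₁Tαγ_T) [3]. Given δ ∈ (0,1/2), call a problem *admissible* if the following hold.

- D is finite and α ≥ 2 log(|D|T²π²/(6δ)).
- Given f, the past and $x_t$, the noise $\varepsilon_t$ is centered and sub-Gaussian with variance proxy λ.
- Under every sampling rule, E has probability at least 1−δ.

Put

$$Z=B+\sqrt{T\gamma_T}.$$

Thus √α Z is the scale of the sequential bound plus one batch. In Φ, interpret 1/0 as ∞. Constants in O(·) and Ω(·) are absolute.

**Table 1.**

| Range of c within [1,3] | Order of Φ(c,B) |
|---|---|
| c ≤ 2 − B^{−1/3} | √((2−c)B) |
| 2 − B^{−1/3} ≤ c ≤ 2 + B^{−1/3} | B^{1/3} |
| c ≥ 2 + B^{−1/3} | 1/(c−2) |

**Theorem 1 (lower bound).** *For every B ≥ 2 and c ∈ [1,3], there are D, k, λ and T with the following property. For every δ and all sufficiently large α, there are μ₀ and f such that the problem with N(0,λ) noise is admissible, and GP-BUCB with batches of size B satisfies*

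$$R_T=\Omega\!\left(\frac{\Phi(c,B)}{\sqrt{\log B}}\,\sqrt\alpha\,Z\right)$$

*with probability at least 1−δ, however ties are broken.*

*For B ≥ 10⁴, one can take μ₀ = 0 when c ≤ 2−B^{−1/3}. One can also do so when c = 2, with B^{1/4} in place of Φ.*

**Theorem 2 (upper bound).** *Let fb be any map as above.*

*(a) If c > 2, then for any D and any noise, on the event E,*

$$R_T\le\frac{c(c-1)}{2(c-2)}\sqrt{C_1T\alpha\gamma_T}+\frac{5c+6}{c-2}\,B\sqrt\alpha .$$

*(b) If c ∈ [1,3] and the problem is admissible, then R_T = O(Φ(c,B)√α Z) with probability at least 1−2δ.*

For example, β = 9α gives R_T ≤ 3√(C₁Tαγ_T) + 21B√α on E. Part (a) applies to the finite Gaussian setting and the RKHS setting of [1], with α equal to the value α_T prescribed there. In both, E has probability at least 1−δ [3, Lemma 5.1 and Theorem 6].

The threshold has a simple source. A calibrated mean can move from √α standard deviations below the truth to nearly √α standard deviations above it. If the exploration bonus is smaller than this swing, a point can be ignored in one batch and have the highest mean in the next. Hallucination does not lower a mean, so the rule then selects that point repeatedly.

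**The construction.** First take α = 1 and exact observations $y_t=f(x_t)$, while keeping λ > 0 in (1). Noise is restored afterwards.

Choose integers N ≥ 1 and 16 ≤ m ≤ B−2. Set

$$\eta=\frac1{10(N+1)},\qquad\lambda=\frac{\eta^2}{16},\qquad\rho=\frac4{m+4},\qquad h=\frac{m\rho}2=2-\frac8{m+4},$$

and suppose that

$$1\le c\le h+\eta.\tag{4}$$

Define levels $L_i=1-(i+1)\eta$ for −1 ≤ i ≤ N. They decrease from 1 to 9/10. For 1 ≤ i ≤ N, put

$$q_i=\frac{L_{i-2}}c,\qquad\tau_i=\frac{q_i^2}{q_i^2+\lambda},\qquad s_i=\frac{L_i}{h\tau_i}.$$

The decision set consists of the following mutually uncorrelated parts.

- The optimum x\* has prior mean 0, prior variance 1 and value 4/5.
- A starting point z₀ has prior mean L₀, prior variance 1 and value 0.
- Each group i = 1,…,N has prior mean 0 and contains m *probes* and one *decoy* $z_i$. The probes are mutually uncorrelated, with standard deviation $q_i$ and value $q_i/2$. The decoy has standard deviation $s_i$, value $s_i$, and correlation ρ with each of its probes.

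The kernel is positive semidefinite because mρ² ≤ 1.

We have 3/10 ≤ $q_i$ ≤ 1 and η ≤ 1/20, so $1/\tau_i\le1+\eta/25$. Together with h ≥ 8/5 and (4), this gives

$$s_i<\frac23,\qquad cs_i\le L_i\Big(1+\frac{5\eta}8\Big)\Big(1+\frac\eta{25}\Big)\le L_{i-1}.\tag{5}$$

In particular, k(x,x) ≤ 1, and every point other than x\* has regret at least 2/15.

**Lemma 1.** *After any finite sequence of exact observations, $|f-\mu_t|\le\sigma_t$ on D.*

*Proof.* The parts can be treated separately. Observing an isolated point multiplies its error and its variance by the same number in [0,1]. This preserves the inequality, which holds initially at x\* and z₀.

Within a group, divide each coordinate by its prior standard deviation. Process the probe observations first. Suppose they reduce the variance of probe j to $1-w_j$, and put $P=\sum_jw_j\in[0,m]$.

Probe j then has error $(1-w_j)/2$ and covariance $\rho(1-w_j)$ with the decoy. The decoy has error e = 1−ρP/2 and variance V = 1−ρ²P. These satisfy

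$$V-e^2=\rho P\Big(1-\frac{\rho(P+4)}4\Big)\ge0,\qquad\frac\rho{\sqrt V}\le\frac4{m-4}\le\frac13.$$

Now process the observations of the decoy. They multiply e and V by a common factor 1−ω ∈ [0,1], so the inequality holds at the decoy. The absolute error at probe j becomes

$$(1-w_j)\left|\frac12-\frac{\omega\rho e}V\right|\le\frac56(1-w_j).$$

Its variance becomes

$$(1-w_j)-\frac{\omega\rho^2(1-w_j)^2}V\ge\frac89(1-w_j).$$

Since (5/6)² < 8/9, the inequality holds at every probe. ∎

**Lemma 2.** *Let T = (N+1)B. With exact observations and any tie-breaking, GP-BUCB never selects x\* after the first batch and through round T. Hence R_T ≥ T/15.*

*The same holds with μ₀ = 0 if z₀ is replaced by B−m−1 isolated points of variance 1 and value 0.*

*Proof.* Number the batches 0,…,N. We show by induction that at the start of batch i ≥ 1:

- the unobserved points are exactly $z_i$ and the points of the groups j > i;
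- each probe of group i has been observed exactly once.

Assume this for i. By (1), the mean of $z_i$ is $s_ih\tau_i=L_i$. A point that has been selected has hallucinated standard deviation at most √λ = η/4. Lemma 1 and (5) therefore give the following scores throughout batch i.

**Table 2.**

| Point | Score |
|---|---|
| Observed in an earlier batch | at most 4/5 + (1+c)√λ < 9/10 |
| Decoy $z_j$, j > i | at most $L_{j-1}\le L_i$ |
| Probe of group j ≥ i+2 | at most $L_{j-2}\le L_i$ |
| Probe of group i+1 | $L_{i-1}$ until selected, then at most c√λ < η |
| Decoy $z_i$ | always above $L_i$; below $L_{i-1}$ once selected |

The score of $z_i$ is strictly above $L_i$ because its variance stays positive. So the points in the first three rows are never selected, and no probe is selected twice.

The decoy $z_i$ is selected at most once while a probe of group i+1 remains unselected. Since B ≥ m+2, the batch contains each such probe once, and all its other selections are $z_i$. If i = N, the batch consists entirely of $z_N$. This proves the induction step.

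In batch 0, the point z₀ has mean L₀ and acts as the decoy. The optimum has score c ≥ $L_{-1}$ until selected and at most c√λ afterwards, so it acts as one more probe. The same argument proves the base case.

In the variant with μ₀ = 0, exactly B points have initial score at least 1. They are x\*, the new isolated points and the probes of group 1. They are mutually uncorrelated, and each score falls below 1 upon selection. Batch 0 therefore selects each once, which again proves the base case. Lemma 1 still holds.

In both cases, R_T ≥ (2/15)NB ≥ T/15. ∎

**Proof of Theorem 1.** Any kernel matrix of T points has rank at most |D| and eigenvalues at most T. For N ≤ B, it follows that

$$\gamma_T\le\tfrac12|D|\log(1+T/\lambda)=O(|D|\log B).$$

Lemma 2 then gives

$$\frac{R_T}Z=\Omega\!\left(\min\Big\{N,\sqrt{\frac{NB}{|D|\log B}}\Big\}\right).\tag{6}$$

Here |D| = O(Nm), or |D| = O(Nm+B) in the zero-mean variant. Suppose first that B ≥ 10⁴.

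*Case c ≤ 2−B^{−1/3}.* Take m = ⌈16/(2−c)⌉ and N = B. Then 16 ≤ m ≤ B−2 and c ≤ h. In both variants, the right side of (6) is Ω(√((2−c)B/log B)). Also Φ ≤ 2√((2−c)B).

*Case c > 2−B^{−1/3}.* Put n = min{B^{1/3}, 1/(c−2)₊}, so that Φ ≤ 2n. If n ≥ 40, take N = ⌊n/20⌋−1 and m = 160(N+1). Then m ≤ 8n ≤ B−2, and

$$c-2\le1/n\le\eta/2,\qquad8/(m+4)\le\eta/2.$$

Thus (4) holds. Since B ≥ n³, the right side of (6) is Ω(n/√log B).

*Zero mean at c = 2.* Take N = ⌊√B⌋ and m = 80(N+1) ≤ B−2. Then (4) holds and |D| = O(B). The right side of (6) is Ω(B^{1/4}/√log B).

*Remaining cases.* If B < 10⁴, or if n < 40 above, then Φ = O(1). Take λ = 1, T = B and two points. One has prior mean 1, variance 1 and value 0. The other has variance 0 and known value 4/5. The conclusion of Lemma 1 holds, and the entire batch goes to the first point. Hence R_T = 4B/5, while Z ≤ 2B.

*Restoring the noise.* Choose A so that $\|\varepsilon_{1:T}\|_2\le A\sqrt\lambda$ with probability at least 1−δ, and work on this event. Multiply f and μ₀ by M = √α−A.

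For any sequence of points, the posterior mean at x is M times the mean in the exact example, plus a term $a^\top\varepsilon_{1:t}$. Here a is the vector of prediction weights. Under the Gaussian model, $\sigma_t^2(x)$ is the mean squared prediction error, and λ‖a‖² is the part due to noise. Therefore $\lambda\|a\|^2\le\sigma_t^2(x)$, and

$$|a^\top\varepsilon_{1:t}|\le A\sigma_t(x).$$

Lemma 1 now implies E under every sampling rule. So the problem is admissible for large α.

After division by M, each score differs from its value in the exact example by at most 4A/M. There are finitely many selection histories of length at most T, so the nonzero differences between exact scores have a positive minimum. Once 8A/M is below this minimum, every selection also maximizes the exact score. The regret bounds above then hold multiplied by M, and M ≥ √α/2 for large α. ∎

**Proof of Theorem 2.** Work on E, and measure rewards, means and regret in units of √α. Let $u_t$ be the largest score at round t minus f(x\*). For t ≤ 0, set fb[t] = 0, $\sigma_t=\sigma_0$ and $u_t=c+1$.

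With all sums over 1 ≤ t ≤ T, define

$$U=\sum_tu_t,\qquad S=\sum_t\sigma_{t-1}(x_t),\qquad Y_j=\sum_t\tilde\sigma_{t-jB}(x_t),\qquad G_j=Y_j-Y_0.$$

Then $0\le G_j\le T$ and $Y_0\le T$. By (2), S ≤ ½√(C₁Tγ_T) ≤ 2√(Tγ_T).

*Step 1: the total loss of optimism is at most B.* Evaluate the score at x\*. Since c ≥ 1,

$$u_t\ge-\big(\sigma_{t-B}(x^*)-\sigma_{t-1}(x^*)\big).$$

The bracketed terms are nonnegative. Their sum is at most B, because each one-step decrease of σ(x\*) is counted at most B times. So the negative parts of $u_1,\dots,u_T$ sum to at most B. It follows that

$$U\ge-B,\qquad\sum_tu_{t-jB}\le U+(c+2)jB\quad(j\ge1).\tag{7}$$

For the second inequality, shifting adds at most jB terms equal to c+1, and removes terms whose sum is at least −B.

Calibration at $x_t$ gives $r_t+u_t\le\tilde\sigma_t(x_t)+c\sigma_{t-1}(x_t)$. Hence

$$R_T+U\le Y_0+cS,\qquad R_T\le Y_0+cS+B.\tag{8}$$

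It remains to bound Y₀.

*Step 2: comparison with earlier scores.* For j ≥ 1,

$$\tilde\mu_{t-jB}(x_t)+c\,\tilde\sigma_{t-(j-1)B}(x_t)\le f(x^*)+u_{t-jB}.\tag{9}$$

If t−jB ≥ 1, this follows from the definition of u and from $\tilde\sigma_{t-(j-1)B}\le\sigma_{t-jB-1}$. Otherwise the left side is at most $f(x_t)+1+c$, which also suffices.

Insert $\tilde\mu_{t-jB}\ge f-\tilde\sigma_{t-jB}$ into (9) and sum over t. By (7) and (8),

$$cY_{j-1}-Y_j\le Y_0+cS+(c+2)jB.$$

Equivalently,

$$cG_{j-1}-G_j\le(2-c)Y_0+cS+(c+2)jB.$$

Suppose c ≥ 3/2. Multiply by $c^{1-j}$ and sum over j ≥ 2. The left side telescopes to G₁. On the right,

$$\sum_{j\ge2}c^{1-j}=\frac1{c-1},\qquad\sum_{j\ge2}jc^{1-j}=\frac{2c-1}{(c-1)^2}\le\frac4{c-1}.$$

We obtain

$$(c-1)G_1+(c-2)Y_0\le cS+4(c+2)B.\tag{10}$$

If c > 2, drop the term in G₁ and substitute into (8). This proves (a).

At c = 2, inequality (10) controls only G₁, the recent decrease in standard deviation at the selected points. The next step shows that a large change of mean with a small decrease requires a large information gain.

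*Step 3: changes of the mean.* Let $J_t=\{i:\mathrm{fb}[t-B]<i\le\mathrm{fb}[t]\}$. Define

$$V_t(x)=\sum_{i\in J_t}g_i(x)^2=\tilde\sigma_{t-B}^2(x)-\tilde\sigma_t^2(x),\qquad Q_t=\sum_{i\in J_t}\frac{v_i}{v_i+\lambda}.$$

The sets $J_t$ are disjoint within each residue class of t modulo B. Since v/(v+λ) ≤ log(1+v/λ), inequality (2) gives $\sum_tQ_t\le2B\gamma_T$.

The noise is handled by the method of mixtures, as in [13]. With the noise in its original units, put

$$W_t(x)=\sum_{i\in J_t}\frac{g_i(x)\,\varepsilon_i}{\sqrt{v_i+\lambda}}.$$

For fixed x and t, the coefficients are predictable. Thus $\mathbb E\exp(\xi W_t-\xi^2V_t/2)\le1$ for every real ξ. Integrating over ξ ~ N(0,T²) gives

$$\mathbb E\left[(1+T^2V_t)^{-1/2}\exp\frac{W_t^2}{2(V_t+T^{-2})}\right]\le1.$$

We have $V_t\le1$ and √(1+T²) ≤ π²T/6. Markov's inequality, a union bound and the lower bound on α show that, with probability at least 1−δ,

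$$|W_t(x)|/\sqrt\alpha\le\sqrt{V_t(x)}+1/T\qquad\text{for all }x\in D,\ t\le T.$$

Work on this event too, and write $V_t$ for $V_t(x_t)$. By (1), calibration at each $x_i$, and Cauchy–Schwarz,

$$(\tilde\mu_t-\tilde\mu_{t-B})(x_t)\le\sqrt{V_tQ_t}+\sqrt{V_t}+1/T.$$

Put $d_t=\tilde\sigma_{t-B}(x_t)-\tilde\sigma_t(x_t)$, so that $\sum_td_t=G_1$ and $V_t=d_t(2\tilde\sigma_t(x_t)+d_t)$. Then $V_t\le2d_t$ and $\sqrt{V_t}\le\tilde\sigma_t(x_t)/2+2d_t$. Therefore

$$\sum_t(\tilde\mu_t-\tilde\mu_{t-B})(x_t)\le2\sqrt{B\gamma_TG_1}+Y_0/2+2G_1+1.$$

On the other hand, (9) with j = 1 and the definition of $u_t$ give

$$c\tilde\sigma_t(x_t)\le(\tilde\mu_t-\tilde\mu_{t-B})(x_t)+c\sigma_{t-1}(x_t)+u_{t-B}-u_t.$$

Summing and using (7),

$$(c-\tfrac12)Y_0\le cS+(c+3)B+2G_1+2\sqrt{B\gamma_TG_1}.\tag{11}$$

*Step 4: conclusion.* Let 7/4 ≤ c ≤ 3 and θ = (2−c)₊ ≤ 1/4. By (10), G₁ ≤ (4/3)θY₀ + 27Z. Substitution into (11) gives

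$$\tfrac7{12}Y_0\le60Z+2\sqrt{B\gamma_T\big(\tfrac43\theta Y_0+27Z\big)}.$$

Hence Y₀ = O(Z + √(Bγ_T Z) + θBγ_T). We also have Y₀ ≤ T, and Tγ_T ≤ Z² implies

$$\min\{T,\sqrt{B\gamma_TZ}\}\le(TB\gamma_TZ)^{1/3}\le B^{1/3}Z,\qquad\min\{T,\theta B\gamma_T\}\le\sqrt{\theta B}\,Z.$$

So Y₀ = O((B^{1/3} + √(θB))Z). Together with (8) and part (a), this proves (b) for c ≥ 7/4.

For 1 ≤ c < 7/4, we use the standard estimate behind [6, Lemma 3]. At round t, all earlier observations in the same residue class modulo B have been received. Applying (2) to each class gives $\sum_t\tilde\sigma_t^2(x_t)\le4B\gamma_T$. Thus Y₀ ≤ 2√B Z. Since Φ ≥ √B/2 in this range, (8) completes the proof. ∎

**Calibration compared with an exact Gaussian prior.** The examples of Theorem 1 cannot be replaced by draws from the prior. Suppose that D is finite, that f and the noise follow the Gaussian model, that α is at least its union-bound value, and that c ≥ 1. In the original units, a decomposition in the manner of [14] gives

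$$\begin{aligned}r_t\le{}&\big[f-\tilde\mu_t-\sqrt\alpha\,\tilde\sigma_t\big](x^*)+\sqrt\alpha\,\big[\sigma_{t-B}-\sigma_{t-1}\big](x^*)\\&+c\sqrt\alpha\,\sigma_{t-1}(x_t)+\big[\tilde\mu_t-f\big](x_t).\end{aligned}$$

The first term has expectation at most |D|e^{−α/2} ≤ 1/T. The second sums to at most B√α, as in Step 1. The last has expectation zero, because $x_t$ is chosen from the received data. Hence

$$\mathbb ER_T\le\sqrt\alpha\,\big(2c\sqrt{T\gamma_T}+B\big)+1.$$

Hallucination without inflation is therefore safe in expectation when the Gaussian model is exact. Calibration alone, which suffices for sequential GP-UCB, requires c > 2 for a bounded ratio.

**Results that return out of order.** Now drop the map fb, and assume only that at most B−1 results are pending at any round. As before, $\tilde\mu_t$ and $\tilde\sigma_t$ use the received observations, while $\sigma_{t-1}$ uses all selected points.

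**Theorem 3.** *Let B ≥ 2 and C = ½ log(1+(B−1)/λ).*

*(a) Consider runs on which $|f-\tilde\mu_t|\le\sqrt\alpha\,\tilde\sigma_t$ at every round. If c ≥ e^C, then R_T ≤ c√(C₁Tαγ_T). If 0 < c < e^C, there is such a run on two points, with γ_{B−1} = C, for which*

$$R_T\ge\tfrac12(1-ce^{-C})\sqrt\alpha\,(T-B)\qquad\text{for all }T.$$

*(b) Let λ = 1, B ≥ 100, and let T ≥ 4B be even. There are a Gaussian prior on three points, with γ_T ≤ log(1+T), and a return order depending only on the selected points, with the following property. Draw f from the prior, use N(0,1) noise, and replace c²α in (3) by any deterministic nondecreasing schedule β_t ≥ 0. Then R_T ≥ 0.15√(BT) with probability at least 1/100.*

*Proof of (a).* The upper bound is the argument of [1, 2]. In feature space, the posterior precision is at least the identity. The pending points add an operator of norm at most (B−1)/λ. Thus $\tilde\sigma_t\le e^C\sigma_{t-1}$. For c ≥ e^C this gives $r_t\le2c\sqrt\alpha\,\sigma_{t-1}(x_t)$, and (2) applies.

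For the lower bound, let a point x have prior mean 0, variance 1 and value √α. Let a point o have variance 0 and known value ½(1+ce^{−C})√α. The first B−1 experiments at x never return. All others return immediately.

After B−1 selections of x, its score is ce^{−C}√α, which is below the score of o. So x is selected at most B−1 times. No observation of x is received, and the prior intervals remain valid. Every other round has regret ½(1−ce^{−C})√α.

*Proof of (b).* Use the same return order, and put Δ = √(B/T) ≤ 1/2. Take three independent values

$$f(o)=1,\qquad f(x)\sim N(0,1),\qquad f(z)\sim N(1-\Delta/2,\ 1/T).$$

The kernel has rank two, so γ_T ≤ log(1+T).

Suppose that $\beta_{T/2}<B$. During the first T/2 rounds, x is selected at most B−1 times, since its score would then be $\sqrt{\beta_t/B}<1$. With probability greater than 1/100, both f(x) ≥ 2 and f(z) ≤ 1. On that event, R_T ≥ T/2−B ≥ ½√(BT).

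Suppose instead that $\beta_{T/2}\ge B$. The sequence $\tilde\mu_1(z),\dots,\tilde\mu_T(z),f(z)$ is a martingale whose last term has variance 1/T. By Doob's inequality, all its terms lie within Δ/5 of 1−Δ/2 with probability at least 1−25/B ≥ 3/4. Also $\sigma_{t-1}^2(z)\ge1/(2T)$. On this event, the score of z throughout the second half is at least

$$1-0.7\Delta+\Delta/\sqrt2>1,$$

so o is not selected there. With probability at least 1/4, this event holds together with f(x) ≤ 0. Each round of the second half then has regret at least 0.3Δ, for a total of at least 0.15√(BT). ∎

The results leave a gap of √(log B) between Theorems 1 and 2. Theorem 1 is proved for batches, with large α and with λ allowed to be as small as order B^{−2}. For zero prior mean at c = 2, the exponent of B is shown only to lie between 1/4 and 1/3.

## CLAIMS

1. Over admissible problems with batches of size B and 1 ≤ c ≤ 3, the worst-case high-probability ratio of the regret of GP-BUCB to √α(B + √(Tγ_T)) is Φ(c,B), up to a factor O(√log B).

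2. In the setting of claim 1, for fixed c, the ratio is bounded independently of B if and only if c > 2. This remains true when the prior mean must be zero.

3. When at most B−1 results are pending and they may return in any order, valid intervals guarantee the regret bound of [1] for all kernels with k(x,x) ≤ 1 if and only if c ≥ √(1+(B−1)/λ). Every smaller inflation permits linear regret on two points.
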